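\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Dcal{\mathcal{D}}
\def\Lcal{\mathcal{L}}
\def\Vcal{\mathcal{V}}
\def\Tcal{\mathcal{T}}
\def\Hcal{\mathcal{H}}
\def\defin{\triangleq}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\title{Sparse dictionary learning in the presence of noise\\ is consistent exactly when the prior is compressible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse coding learns a dictionary by minimizing a penalized least-squares cost over atoms and codes. For noisy signals, the known guarantees place a local minimum in a ball around the generating dictionary, but the radius of this ball does not vanish as the number $n$ of signals grows. We show that this limit comes from the method and not from its analysis. Consider Gaussian noise of any variance, signals of dimension $m\geq3$, and $m\leq p<m^2/2$ atoms. For every norm used as a penalty and every nonzero distribution of the coefficients with a finite mean, almost every dictionary has a neighborhood that eventually contains no stationary point of the cost. The proof continues the optimality conditions analytically to complex-valued metrics. Conversely, suppose that the active coefficients are i.i.d.\ with infinite mean, that is, compressible. Then the \emph{global} minima of the $\ell_1$-penalized cost converge to the generating dictionary, however coherent or over-complete it is. For tails of index $\beta<1$ they converge at the rate $n^{-1/\beta}$, which could not be improved even if the codes were known.
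\end{abstract}

\section{Introduction}

Since the work of \citet{OF97}, the usual way of adapting a dictionary to data has been to minimize a squared reconstruction error plus a sparsity-inducing penalty. This procedure, called \emph{sparse coding}, scales to large problems \citep{MBPS10} and accommodates many structured norms \citep{BJMO11}. Its atoms are often interpreted as physical sources, as topics, or more recently as features of a neural network \citep{D26}. Such interpretations presume that the procedure is \emph{consistent}: given enough signals generated by a dictionary, it should return that dictionary.

Without noise, conditions under which the reference dictionary is exactly a local minimum of an equality-constrained $\ell_1$ criterion were given by \citet{GS10} and \citet{GWW11}. For square dictionaries they were made nearly sharp by \citet{WY18} and \citet{WWY20}. The penalized cost with noisy signals was analyzed by \citet{JGB12}, who found a local minimum in a ball around the reference dictionary. Their radius stays positive as $n\to\infty$. They attributed part of this effect to their proof technique, and saw no corresponding plateau in their experiments. The refined analysis of \citet{GJB15} also has a resolution limit for noisy signals and non-orthogonal dictionaries. All these radii are upper bounds, so they do not tell us whether the limit is real.

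There are classical reasons to suspect that it is. Optimizing over one latent variable per observation can destroy consistency \citep{NS48,BW78}, and sparse coding omits a volume term of the marginal likelihood \citep{LS00}. These remarks do not settle the question. They apply equally to noiseless $\ell_1$ minimization, which is exact on open sets of dictionaries. Moreover, the penalty is an infinite-dimensional parameter, which one might hope to adapt to the noise and to the prior so as to cancel the bias.

We determine when sparse coding with a fixed penalty is consistent. Our contributions are the following:
\begin{itemize}
\item[--] We prove that no norm removes the resolution limit. If the coefficients have a finite mean, sparse coding is inconsistent at almost every dictionary. No incoherence, sparsity or independence is assumed, and the noise may be arbitrarily small or large.
\item[--] We prove that the limit disappears for compressible priors, a class of models whose study was proposed by \citet{JGB12}. The guarantee is then global and needs no bound on the coherence other than the absence of collinear atoms.
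\item[--] We deduce a zero--one law. For i.i.d.\ coefficients, $\ell_1$ sparse coding is consistent at all non-degenerate dictionaries or at almost none, according to whether $\E|\alpha|$ is infinite or finite.
\end{itemize}

\section{Problem statement}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Throughout, $p\geq m\geq2$, and $\Dcal$ is the set of matrices $D=[d^1,\dots,d^p]\in\R^{m\times p}$ with unit columns. ``Almost every dictionary'' refers to the product of the uniform measures on the spheres. The distance $\dist(D,D_0)$ is the minimum of $\|D-D_0P\|$ over signed permutation matrices $P$. The coherence of $D_0$ is $\mu_0\defin\max_{j\neq l}|\langle d_0^j,d_0^l\rangle|$. We often use that a real-analytic function on a connected manifold, such as $\Dcal$, either vanishes identically or is almost everywhere nonzero.

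\subsection{Background material on sparse coding}

Given signals $x^1,\dots,x^n\in\R^m$, a penalty $g$ and a parameter $\lambda>0$, sparse coding minimizes over $\Dcal$ the function
\begin{equation}\label{eq:cost}
F_n(D)\defin\frac1n\sum_{i=1}^nf_{x^i}(D),\qquad f_x(D)\defin\min_{a\in\R^p}\ \frac12\|x-Da\|^2+\lambda g(a).
\end{equation}

\begin{definition}
A penalty $g:\R^p\to\R$ is \emph{admissible} if it is convex with at most polynomial growth, if $g(a)>0=g(0)$ for $a\neq0$, and if $\tau\mapsto g(\tau a)$ is differentiable on $(0,\infty)$ for every $a$.
\end{definition}

All norms are admissible, and so are the ridge and elastic-net penalties. A code $a$ is optimal in~(\ref{eq:cost}) if and only if there is $\rho\in\R^m$ with
\begin{equation}\label{eq:kkt}
x=Da+\lambda\rho,\qquad D^\top\rho\in\partial g(a).
\end{equation}
We call $z\defin Da$ the \emph{fit} and $\rho$ the \emph{scaled residual}. When $D$ has rank $m$, we also use~(\ref{eq:kkt}) for $\lambda=0$, where it describes the minimization of $g(a)$ subject to $Da=x$. Define the convex function
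\[
\gamma(z)\defin\min\{g(a);\ Da=z\}.
\]
Then~(\ref{eq:kkt}) amounts to $x=z+\lambda\rho$, $\rho\in\partial\gamma(z)$ and $g(a)=\gamma(z)$. The pair $(z,\rho)$ is therefore unique for every $x$ if $\lambda>0$, and for almost every $x$ if $\lambda=0$.

\begin{definition}\label{def:stat}
A dictionary $D\in\Dcal$ is a \emph{stationary point} of $F_n$ if there are optimal codes $a^1,\dots,a^n$ such that, for every $j$, the $j$-th column of $\sum_i\rho^i[a^i]^\top$ is collinear with $d^j$.
\end{definition}

Every local minimum is stationary. Indeed, freezing its optimal codes gives a smooth function that lies above $F_n$ and touches it at that point. Fixed points of alternating minimization are stationary as well.

\subsection{Probabilistic model of signals}

The signals are independent copies of
\[
x=D_0\alpha_0+\sigma\xi,
\]
where $D_0\in\Dcal$ is the reference dictionary and $\xi$ is a standard Gaussian vector independent of $\alpha_0\in\R^p$. In general the law of $\alpha_0$ is arbitrary. We speak of the \emph{i.i.d.\ model} when $\alpha_0$ is built as follows.

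\smallskip\noindent(1) \textbf{Support:} a random set $J\subseteq\{1,\dots,p\}$ is drawn from any law with $\Pr(j\in J)>0$ for all $j$.

\smallskip\noindent(2) \textbf{Coefficients:} given $J$, the entries in $J$ are independent copies of a real variable $\alpha$ that is not almost surely zero. The other entries vanish.

\smallskip
This includes the uniform $k$-sparse supports of \citet{JGB12}, Bernoulli supports, and dense priors. The law of $\alpha$ is \emph{compressible} if $\E|\alpha|=\infty$. This is the condition under which an arbitrarily small fraction of a long i.i.d.\ sequence carries almost all of its $\ell_1$-norm \citep{AUM11,GCD12}.

\subsection{Main objectives}

We want to know whether minima of $F_n$ converge to $D_0$ as $n\to\infty$. Our positive results concern global minima. Our negative results exclude all stationary points, in the following sense.

\begin{definition}\label{def:bias}
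Let $\lambda\geq0$. Sparse coding is \emph{biased} at $(D_0,\lambda)$ if there is $r>0$ for which the following holds almost surely, for all large $n$: for every regularization parameter $\lambda'>0$ with $|\lambda'-\lambda|<r$, the function $F_n$ has no stationary point $D$ with $\dist(D,D_0)<r$.
\end{definition}

The case $\lambda=0$ covers regularization parameters that tend to zero with $n$.

\section{Main results}

\begin{theorem}[Bias of sparse coding]\label{thm:bias}
Fix an admissible penalty $g$, parameters $\lambda\geq0$ and $\sigma>0$, and any law for $\alpha_0$. Assume:
\begin{itemize}
\item[]\textbf{(Dimensions)}\quad $3\leq m\leq p<m^2/2$;
\item[]\textbf{(Finite mean)}\quad $0<\E\|\alpha_0\|<\infty$, and either $g$ is Lipschitz or $\alpha_0$ is bounded.
\end{itemize}
Then sparse coding is biased at $(D_0,\lambda)$ for almost every $D_0\in\Dcal$.
\end{theorem}

The penalty need not be separable, and it may be designed with full knowledge of $\sigma$ and of the law of $\alpha_0$. Passing to a convergent subsequence shows that no bounded deterministic schedule $\lambda_n$ is consistent on a set of dictionaries of positive measure. By compactness, the same holds for any data-driven choice of $\lambda$ in a fixed bounded grid with countable closure, such as a logarithmic grid.

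The condition on the dimensions contains the regime of \citet{JGB12}. They require $k\mu_0$ times the spectral norm of $D_0$ to be small, which by the Welch bound makes $(p-m)/m^2$ small. The bias is also not caused by a lack of identifiability. For independent non-Gaussian coefficients, for instance, tensor methods recover over-complete dictionaries in Gaussian noise to any accuracy, under suitable moment and non-degeneracy conditions \citep{GVX14}.

We next show that the finite mean cannot be dispensed with.

\begin{theorem}[Global consistency for compressible priors]\label{thm:cons}
Consider the i.i.d.\ model with $g=\|\cdot\|_1$, and fix $\sigma\geq0$ and $\Lambda>0$. Assume:
\begin{itemize}
\item[]\textbf{(Dictionary)}\quad $D_0$ has rank $m$ and $\mu_0<1$;
\item[]\textbf{(Compressibility)}\quad $\E|\alpha|=\infty$.
\end{itemize}
Let $\delta_n$ be the supremum of $\dist(D,D_0)$ over all $\lambda\in(0,\Lambda]$ and all $D\in\Dcal$ with $F_n(D)\leq F_n(D_0)$. Then $\delta_n\to0$ almost surely. If moreover $\Pr(|\alpha|>y)\asymp y^{-\beta}$ as $y\to\infty$, with $0<\beta<1$, then $n^{1/\beta}\delta_n$ is bounded in probability.
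\end{theorem}

Neither the number of atoms nor the size of the supports is restricted. For $\sigma>0$ the rate is optimal. Even if the codes and all the other atoms are revealed, estimating $d_0^j$ is a Gaussian location problem with standard deviation $\sigma(\sum_i[\alpha_0^i]_j^2)^{-1/2}$, which is of order $n^{-1/\beta}$. The two theorems together give the announced characterization.

\begin{corollary}[Zero--one law]\label{cor:zo}
Consider the i.i.d.\ model with $g=\|\cdot\|_1$, fixed $\lambda,\sigma>0$, and $3\leq m\leq p<m^2/2$. The following are equivalent:
\begin{itemize}
\item[(a)] $\E|\alpha|=\infty$;
\item[(b)] for every $D_0$ of rank $m$ with $\mu_0<1$, the global minima of $F_n$ converge to $D_0$ almost surely;
\item[(c)] for a set of $D_0$ of positive measure, some sequence of stationary points of $F_n$ converges to $D_0$ with positive probability.
\end{itemize}
\end{corollary}

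\paragraph{Arbitrary over-completeness:}
For the $\ell_1$-norm, the restriction on the dimensions can be removed at the price of countably many noise levels.

\begin{theorem}[Bias for any number of atoms]\label{thm:allp}
Let $p\geq m\geq2$ and $g=\|\cdot\|_1$. There is a null set $\mathcal{N}\subset\Dcal$, depending only on $(m,p)$, with the following property. For every $D_0\notin\mathcal{N}$, every $\lambda\geq0$ and every law with $\E\|\alpha_0\|<\infty$, sparse coding is biased at $(D_0,\lambda)$ for all but countably many $\sigma>0$.
\end{theorem}

\paragraph{Size of the bias:}
The radii obtained by \citet{JGB12} and \citet{GJB15} are proportional to $\lambda$. This dependence cannot be improved.

\begin{proposition}[Lower bound on the resolution]\label{prop:size}
Consider the i.i.d.\ model with $g=\|\cdot\|_1$, uniform supports of size $k\geq2$, and $\alpha$ symmetric, integrable and almost surely nonzero. Assume that $k\mu_0<1/2$ and that $D_0$ is not a critical point on $\Dcal$ of
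\[
V(D)\defin\E\log\det(D_J^\top D_J).
\]
This last condition excludes only a null set. Then there is $c>0$ such that, for all $0<\lambda\leq c$ and $0\leq\sigma\leq c\lambda$, almost surely for large $n$, every stationary point $D$ of $F_n$ satisfies $\dist(D,D_0)\geq c\lambda$.
\end{proposition}

\section{Architecture of the proof of Theorem~\ref{thm:bias}}\label{sec:archi}

Earlier analyses use the closed form that $f_x$ takes when the signs of $\alpha_0$ are recovered. In our setting there is no such formula, and no small parameter in which to expand. We show instead that stationarity on a set of positive measure would force an analytic identity, and we refute this identity far away in the complex domain.

\paragraph{A necessary condition:}
Let $\Lcal(D)$ be the span of the matrices $d^j[d^j]^\top$. Let $\Dcal_1$ be the open set of dictionaries for which these $p$ matrices are linearly independent and any $m$ atoms are linearly independent. Multiplying the matrix of Definition~\ref{def:stat} by $D^\top$ shows that every stationary point satisfies
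\begin{equation}\label{eq:reduced}
\frac1n\sum_{i=1}^n\rho^i[z^i]^\top\in\Lcal(D).
\end{equation}
Define $\Gamma(D)\defin\E[\rho z^\top]$, where the signal is both generated and encoded with $D$.

\begin{proposition}[Limit of stationary points]\label{prop:nec}
The map $\Gamma$ is continuous on $\Dcal_1$. If $D_0\in\Dcal_1$ and $\Gamma(D_0)\notin\Lcal(D_0)$, then the property of Definition~\ref{def:bias} holds with $\|D-D_0\|$ in place of $\dist(D,D_0)$.
\end{proposition}

This obstruction can vanish by symmetry. Take the $\ell_1$-norm, uniform supports, symmetric coefficients, and the Hadamard--Dirac dictionary built from a Sylvester matrix. Translations and modulations of the binary cube permute the atoms up to sign, so $\Gamma(D_0)$ commutes with all of them. It is thus a multiple of the identity, and lies in $\Lcal(D_0)$. This may explain why \citet{JGB12} observed no plateau with Hadamard--Dirac dictionaries.

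\paragraph{Moving the metric instead of the atoms:}
For a general penalty we cannot expect $\Gamma$ to be analytic in $D$. It is, however, analytic along special families. Consider the space
\[
\Vcal=\Vcal(D)\defin\{S=S^\top;\ [d^j]^\top Sd^j=0\ \text{for all }j\},
\]
which is the orthogonal complement of $\Lcal(D)$ among symmetric matrices. A positive definite $M\in I+\Vcal$ defines an ellipsoid passing through all the atoms, as in \citet{SCPW12}. Hence $M^{1/2}D$ again belongs to $\Dcal$. Replacing $D$ by $M^{1/2}D$ amounts to keeping the clean signals and the function $\gamma$ fixed, and changing only the metric and the covariance of the noise. Set
\begin{equation}\label{eq:theta}
\Theta(M)\defin\Tr\big[(I-M^{-1})\,\Gamma(M^{1/2}D)\big].
\end{equation}
Each atom $d'=M^{1/2}d^j$ satisfies $[d']^\top(I-M^{-1})d'=[d^j]^\top(M-I)d^j=0$. Therefore
\begin{equation}\label{eq:implies}
\Gamma(M^{1/2}D)\in\Lcal(M^{1/2}D)\quad\Longrightarrow\quad\Theta(M)=0.
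\end{equation}

\paragraph{Complex metrics:}
We shall see that $\Theta(M)$ is an average of $\langle\rho,z\rangle-z^\top M^{-1}\rho$, with $\rho\in\partial\gamma(z)$. If $M$ could tend to infinity, the fit would approach the clean signal and the second term would disappear. Since $\langle\rho,z\rangle\geq\gamma(z)$, the limit would be positive. The constraint on the atoms keeps real $M$ bounded, but it allows $M=I+\ii tS$ with $S\in\Vcal$ and $t\to\infty$. The Gaussian density then becomes an oscillatory kernel, which we control by averaging over $S$. This works when $\Vcal$ is large enough. Let $\Pi$ denote the orthogonal projector onto $\Vcal$.

\begin{proposition}[Generic dictionaries]\label{prop:gen}
Let $3\leq m\leq p<m^2/2$. For almost every $D$, we have $D\in\Dcal_1$, the space $\Vcal$ contains an invertible matrix, and the function $h(y)\defin(1+\|\Pi(yy^\top)\|)^{-m}$ is integrable on $\R^m$.
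\end{proposition}

\begin{proposition}[Behavior at imaginary infinity]\label{prop:main}
Under the assumptions of Theorem~\ref{thm:bias}, let $D$ satisfy the conclusions of Proposition~\ref{prop:gen}. Then $\Theta$ extends holomorphically to the convex tube
\[
\Tcal\defin\{I+S_1+\ii S_2;\ S_1,S_2\in\Vcal,\ I+S_1\succ0\}.
\]
Moreover, let $\chi$ be a smooth probability density on $\Vcal$ whose support is compact and consists of invertible matrices. Then $\int\chi(S)\,\Theta(I+\ii tS)\,dS$ converges, as $t\to\infty$, to a real number that is at least $\E\,\gamma(D\alpha_0)$.
\end{proposition}

\paragraph{Concluding the proof:}
For a fixed $a\neq0$, we have $Da\neq0$ for almost every $D$. By Fubini's theorem, $\E\,\gamma(D\alpha_0)>0$ for almost every $D$. Propositions~\ref{prop:gen} and~\ref{prop:main} then show that, for almost every $D$, the function $\Theta$ is not identically zero on $\Tcal$. Its real zeros thus form a null subset of $I+\Vcal$.

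Let $Z\defin\{D\in\Dcal_1;\ \Gamma(D)\in\Lcal(D)\}$, which is closed in $\Dcal_1$. Consider the manifold of pairs $(D,S)$ with $D\in\Dcal_1$, $S\in\Vcal(D)$ and $I+S\succ0$, together with the smooth map $\pi(D,S)\defin(I+S)^{1/2}D\in\Dcal_1$. By~(\ref{eq:implies}) and Fubini's theorem, $\pi^{-1}(Z)$ is null. Since $\pi(D,0)=D$, the map $\pi$ is a submersion near each $(D,0)$, that is, a projection in suitable coordinates. Hence $Z$ is null.

Proposition~\ref{prop:nec} now excludes stationary points near $D_0$, for almost every $D_0$. For a signed permutation $P$, the same signals are generated by the dictionary $D_0P$ and the coefficients $P^\top\alpha_0$. Applying the result to each of these finitely many laws proves Theorem~\ref{thm:bias}.

\section{Conclusion}

The resolution limit met in the local analysis of noisy sparse coding is a property of the estimator. For coefficients with a finite mean, it occurs at almost every dictionary, whichever norm is used as a penalty. For compressible priors it is absent, and the $\ell_1$ cost identifies the dictionary globally.

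Some cases lie outside our results. The null set of Theorem~\ref{thm:bias} depends on $g$ and $\lambda$. Beyond the range of Proposition~\ref{prop:size}, we therefore do not exclude a value of $\lambda$ tuned to each individual dictionary. We do not treat $\lambda\to\infty$, non-convex penalties such as the $\ell_0$ pseudo-norm, or the bias under non-Gaussian noise. Finally, our statements hold in fixed dimension, and it would be useful to know how the bias scales with $(m,p)$ when the signs are not recovered.

\begin{thebibliography}{99}\small

\bibitem[Amini et~al.(2011)]{AUM11}
A.~Amini, M.~Unser, and F.~Marvasti. Compressibility of deterministic and random infinite sequences. \emph{IEEE T. Signal Process.}, 59(11), 2011.

\bibitem[Bach et~al.(2011)]{BJMO11}
F.~Bach, R.~Jenatton, J.~Mairal, and G.~Obozinski. Optimization with sparsity-inducing penalties. \emph{Foundations and Trends in Machine Learning}, 4(1), 2011.

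\bibitem[Bryant and Williamson(1978)]{BW78}
P.~Bryant and J.~A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. \emph{Biometrika}, 65(2), 1978.

\bibitem[Davis et~al.(1992)]{DKL92}
R.~A. Davis, K.~Knight, and J.~Liu. M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.}, 40(1), 1992.

\bibitem[Dorrell(2026)]{D26}
W.~Dorrell. How optimality structures sparse dictionaries: theory for interpreting SAE representations. arXiv:2606.02385, 2026.

\bibitem[Fuchs(2005)]{F05}
J.~J. Fuchs. Recovery of exact sparse representations in the presence of bounded noise. \emph{IEEE T. Inform. Theory}, 51(10), 2005.

\bibitem[Geng et~al.(2011)]{GWW11}
Q.~Geng, H.~Wang, and J.~Wright. On the local correctness of $\ell_1$ minimization for dictionary learning. arXiv:1101.5672, 2011.

\bibitem[Goyal et~al.(2014)]{GVX14}
N.~Goyal, S.~Vempala, and Y.~Xiao. Fourier PCA and robust tensor decomposition. In \emph{Proc. STOC}, 2014.

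\bibitem[Gribonval and Schnass(2010)]{GS10}
R.~Gribonval and K.~Schnass. Dictionary identification---sparse matrix-factorization via $\ell_1$-minimization. \emph{IEEE T. Inform. Theory}, 56(7), 2010.

\bibitem[Gribonval et~al.(2012)]{GCD12}
R.~Gribonval, V.~Cevher, and M.~E. Davies. Compressible distributions for high-dimensional statistics. \emph{IEEE T. Inform. Theory}, 58(8), 2012.

\bibitem[Gribonval et~al.(2015)]{GJB15}
R.~Gribonval, R.~Jenatton, and F.~Bach. Sparse and spurious: dictionary learning with noise and outliers. \emph{IEEE T. Inform. Theory}, 61(11), 2015.

\bibitem[Guillemin and Pollack(1974)]{GP74}
V.~Guillemin and A.~Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem[Jan{\ss}en and Wan(2020)]{JW20}
A.~Jan{\ss}en and P.~Wan. $k$-means clustering of extremes. \emph{Electronic Journal of Statistics}, 14(1), 2020.

\bibitem[Jenatton et~al.(2012)]{JGB12}
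R.~Jenatton, R.~Gribonval, and F.~Bach. Local stability and robustness of sparse dictionary learning in the presence of noise. arXiv:1210.0685, 2012.

\bibitem[Kidmose(2001)]{K01}
P.~Kidmose. Independent component analysis using the spectral measure for alpha-stable distributions. In \emph{Proc. IEEE-EURASIP Workshop on Nonlinear Signal and Image Processing}, 2001.

\bibitem[Lewicki and Sejnowski(2000)]{LS00}
M.~S. Lewicki and T.~J. Sejnowski. Learning overcomplete representations. \emph{Neural Computation}, 12(2), 2000.

\bibitem[Mairal et~al.(2010)]{MBPS10}
J.~Mairal, F.~Bach, J.~Ponce, and G.~Sapiro. Online learning for matrix factorization and sparse coding. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[Minty(1962)]{M62}
G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29(3), 1962.

\bibitem[Neyman and Scott(1948)]{NS48}
J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16(1), 1948.

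\bibitem[Olshausen and Field(1997)]{OF97}
B.~A. Olshausen and D.~J. Field. Sparse coding with an overcomplete basis set: a strategy employed by V1? \emph{Vision Research}, 37, 1997.

\bibitem[Saunderson et~al.(2012)]{SCPW12}
J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.}, 33(4), 2012.

\bibitem[Wang et~al.(2020)]{WWY20}
Y.~Wang, S.~Wu, and B.~Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Wu and Yu(2018)]{WY18}
S.~Wu and B.~Yu. Local identifiability of $\ell_1$-minimization dictionary learning: a sufficient and almost necessary condition. \emph{Journal of Machine Learning Research}, 18, 2018.

\bibitem[Zhou(2014)]{Z14}
Q.~Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. \emph{J. Amer. Statist. Assoc.}, 109(508), 2014.

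\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:nec}}

In all the appendices, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the dimensions, the dictionary under study, the penalty and the model, but never on $n$ or on the signal. We begin with two standard facts.

\begin{lemma}\label{lem:lln}
Let $\omega^1,\omega^2,\dots$ be independent copies of $\omega$. For each value of a Euclidean parameter $\tau$, let $\Hcal(\omega,\tau)$ be a set of matrices, and let $H_0(\omega)$ be integrable. Assume that $\sup_{H\in\Hcal(\omega,\tau)}\|H-H_0(\omega)\|$ tends to zero almost surely as $\tau\to\tau_0$, and is bounded near $\tau_0$ by an integrable variable. Then for every $\eta>0$ there is a neighborhood $U$ of $\tau_0$ such that, almost surely for large $n$,
\[
\Big\|\frac1n\sum_{i=1}^nH^i-\E H_0\Big\|\leq\eta\qquad\text{for all }\tau\in U\text{ and all }H^i\in\Hcal(\omega^i,\tau).
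\]
\end{lemma}
\begin{proof}
By dominated convergence, we can choose $U$ so that $\sup_{\tau\in U}\sup_{H}\|H-H_0(\omega)\|$ has mean less than $\eta/2$. We apply the strong law of large numbers to this variable and to $H_0$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $D_0$ have rank $m$. There is $q\geq0$, with $q=0$ if $g$ is Lipschitz, such that for $D$ near $D_0$ and every $\lambda\geq0$, the solutions of~(\ref{eq:kkt}) satisfy
\[
\|z\|\leq\|x\|,\qquad g(a)\leq g(D^+x),\qquad\|\rho\|\leq C(1+\|z\|)^q,
\]
where $D^+$ is the pseudo-inverse. When $(x,D,\lambda)$ tends to $(x_0,D_0,\lambda_0)$, the solutions $(a,\rho)$ stay bounded, and their limit points solve~(\ref{eq:kkt}) at $(x_0,D_0,\lambda_0)$.
\end{lemma}
\begin{proof}
Convexity gives $\langle\rho,z\rangle\geq\gamma(z)\geq0$, so that $\|z\|^2\leq\langle x,z\rangle$. The second bound follows by comparing $a$ with the exact representation $D^+x$. For the third, note that $0\leq\gamma(y)\leq g(D^+y)$, and that $(1+\|z\|)\|\rho\|$ is at most the supremum of $\gamma$ on the ball of center $z$ and radius $1+\|z\|$. The last claim holds because $g$ has bounded sublevel sets and $\partial g$ has a closed graph.
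\end{proof}

Let $D_0\in\Dcal_1$. The signal $x$ has a density, so the pair $(z,\rho)$ at $(x,D_0,\lambda)$ is almost surely unique, even if $\lambda=0$. By Lemma~\ref{lem:cont}, the matrix $\rho z^\top$ is then continuous at this point, jointly in the signal, the dictionary and the regularization parameter. It is bounded by $C(1+\|x\|)^{q+1}$, which is integrable in both cases of the finite mean assumption. Dominated convergence gives the continuity of $\Gamma$.

Suppose that $\Gamma(D_0)\notin\Lcal(D_0)$. The space $\Lcal(D)$ varies continuously on $\Dcal_1$. Hence there is $\eta>0$ such that $\Gamma(D_0)$ is at distance more than $\eta$ from $\Lcal(D)$ for all $D$ near $D_0$. Lemma~\ref{lem:lln}, with $\tau=(D,\lambda')$, shows that~(\ref{eq:reduced}) fails for all $\tau$ near $(D_0,\lambda)$ once $n$ is large.\qed

\section{Proof of Proposition~\ref{prop:gen}}

The matrices $dd^\top$ with $\|d\|=1$ span the symmetric matrices. A given proper subspace therefore contains $dd^\top$ only for a null set of $d$. Choosing the atoms one at a time shows that $\Dcal_1$ has full measure. On $\Dcal_1$ we have
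\[
N\defin\dim\Vcal=\frac{m(m+1)}2-p>\frac m2.
\]

\paragraph{First step, an invertible element:}
Let $S_0$ be diagonal with entries $(1,-1,\dots,-1)$. A quadratic form that vanishes at $(1,e)$ for all unit $e\in\R^{m-1}$ is a multiple of $S_0$. Hence the matrices $dd^\top$ with $d^\top S_0d=0$ span a hyperplane. Since $N\geq1$, we can choose $p$ such unit vectors whose matrices $d^j[d^j]^\top$ are independent. For this dictionary, $\Pi S_0=S_0$ is invertible. Now $\det(\Pi S_0)$, multiplied by a power of the Gram determinant of the $d^j[d^j]^\top$, is a polynomial in $D$. It is not identically zero on $\Dcal$, so it is almost everywhere nonzero.

\paragraph{Second step, the zeros of a quadratic map:}
For $\omega$ in the unit sphere, let $Q_D(\omega)\defin\Pi(\omega\omega^\top)$. We claim that, for almost every $D$, the derivative of $Q_D$ has rank greater than $m/2$ at each zero of $Q_D$.

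At $\omega=\pm d^j$, the range of the derivative is $\Pi(E_j)$, where $E_j\defin\{d^jv^\top+v[d^j]^\top;\ v\in\R^m\}$. This space has dimension $m$ and contains $d^j[d^j]^\top$. Choosing the other atoms one at a time shows that, almost everywhere,
\[
\dim\big(E_j+\Lcal(D)\big)=\min\{m+p-1,\ m(m+1)/2\}.
\]
The rank is thus $\min\{m-1,N\}$, which exceeds $m/2$ because $m\geq3$.

For the other zeros we use the transversality theorem \citep[Chapter~2]{GP74}. It states that if $0$ is a regular value of a smooth map of $(D,\omega)$, then for almost every $D$ it is a regular value of the map of $\omega$ alone. We apply it to $Q_D(\omega)$, written in a local orthonormal frame of $\Vcal(D)$, on the open set where $D\in\Dcal_1$ and $\omega\neq\pm d^j$ for all $j$.

At a zero we have $\omega\omega^\top=\sum_jc_jd^j[d^j]^\top$. If at most $m$ of the $c_j$ were nonzero, their number would be the rank of the sum. That number would then be one, which is excluded. So the atoms with $c_j\neq0$ span $\R^m$. Keeping the $c_j$ fixed, we can write for all nearby $D$
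\[
Q_D(\omega)=\Pi\Big(\omega\omega^\top-\sum_jc_jd^j[d^j]^\top\Big).
\]
The argument of $\Pi$ vanishes at the zero. The derivative with respect to $d^j$ in a direction $v\perp d^j$ is therefore $-c_j\Pi(d^jv^\top+v[d^j]^\top)$. Let $S\in\Vcal$ be orthogonal to all these derivatives. Since also $[d^j]^\top Sd^j=0$, we get $Sd^j=0$ whenever $c_j\neq0$, and so $S=0$. Thus $0$ is a regular value. For almost every $D$, the derivative of $Q_D$ then has rank $N$ at every zero other than the $\pm d^j$. The claim follows.

\paragraph{Third step, integrability:}
Near a zero of $Q_D$, more than $m/2$ of its coordinates can be completed into a chart of the sphere. Hence $\|Q_D\|^{-m/2}$ is locally integrable, and by compactness it is integrable on the sphere. Polar coordinates give
\[
\int_{\R^m}h(y)\,dy=\int\|Q_D(\omega)\|^{-m/2}\,d\omega\cdot\int_0^\infty\frac{\tau^{m-1}}{(1+\tau^2)^m}\,d\tau<\infty,
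\]
which completes the proof.\qed

\section{Proof of Proposition~\ref{prop:main}}

Here $\gamma$ is the function associated with the fixed dictionary $D$, and $s\defin D\alpha_0$.

\subsection{Preliminary bounds}

Let $\rho\in\partial\gamma(z)$, and let $a$ attain the minimum defining $\gamma(z)$. Then $D^\top\rho\in\partial g(a)$, so $\langle\rho,z\rangle=\langle D^\top\rho,a\rangle$ is the derivative of $\tau\mapsto g(\tau a)$ at $\tau=1$. It does not depend on the choice of $\rho$, and we denote it by $\psi(z)$. The function $\psi$ is continuous, because $\partial\gamma$ is locally bounded with a closed graph. Convexity gives $\psi\geq\gamma$.

There are constants $C$ and $q\geq1$ such that, for every $s$ in the support of its law, every $w\in\R^m$ and every $\rho\in\partial\gamma(s+w)$,
\begin{equation}\label{eq:bounds}
\|\rho\|\leq C(1+\|w\|)^q,\qquad\langle w,\rho\rangle\geq-C\|w\|.
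\end{equation}
The first bound comes from Lemma~\ref{lem:cont}, since either $\rho$ or $s$ is bounded. In particular the elements $\rho_s$ of $\partial\gamma(s)$ are uniformly bounded. The second bound then follows from the monotonicity inequality $\langle w,\rho-\rho_s\rangle\geq0$.

\subsection{An integral formula for $\Theta$}

We parametrize the graph of $\partial\gamma$ as in \citet{M62}. A similar change of variables was used by \citet{Z14} to sample from the distribution of the Lasso. Let
\[
T(u)\defin\arg\min_z\ \tfrac12\|u-z\|^2+\lambda\gamma(z),\qquad u=T(u)+\lambda\rho(u),\qquad\rho(u)\in\partial\gamma(T(u)).
\]
For $\lambda=0$, this means $T(u)=u$ and $\rho(u)=\nabla\gamma(u)$ almost everywhere. The map $T$ is the $1$-Lipschitz gradient of a convex function. Its derivative $T'$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq T'\preceq I$.

For any real $M\succ0$, consider the Lipschitz map
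\[
Y_M(u)\defin MT(u)+\lambda\rho(u)=u+(M-I)T(u).
\]
It is a bijection of $\R^m$. Indeed, $Y_M(u)=y$ holds if and only if $u=z+y-Mz$, where $z$ is the unique minimizer of $\frac12z^\top Mz-\langle y,z\rangle+\lambda\gamma(z)$. Its Jacobian $\det(I+(M-I)T')$ equals $\det(I-T'+T'^{1/2}MT'^{1/2})$, which is positive.

Now let $M\in I+\Vcal$ be positive definite, and encode the signal $x=M^{1/2}s+\sigma\xi$ with the dictionary $M^{1/2}D$. Write its fit as $M^{1/2}z$ and its scaled residual as $M^{-1/2}\rho$. Conditions~(\ref{eq:kkt}) become
\[
Mz+\lambda\rho=Ms+\sigma M^{1/2}\xi,\qquad\rho\in\partial\gamma(z).
\]
Thus $(z,\rho)=(T(u),\rho(u))$, where $Y_M(u)$, given $s$, is Gaussian with mean $Ms$ and covariance $\sigma^2M$. Put $w\defin T(u)-s$, so that $Y_M(u)-Ms=Mw+\lambda\rho$. By the change of variables formula for Lipschitz bijections, the conditional density of $u$ is
\begin{equation}\label{eq:density}
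P_M(u|s)=\frac{\det(I+(M-I)T'(u))}{(2\pi\sigma^2)^{m/2}\det(M)^{1/2}}\exp\Big(-\frac{w^\top Mw+2\lambda\langle w,\rho\rangle+\lambda^2\rho^\top M^{-1}\rho}{2\sigma^2}\Big).
\end{equation}
Since $\Gamma(M^{1/2}D)=M^{-1/2}\,\E[\rho z^\top]\,M^{1/2}$, definition~(\ref{eq:theta}) yields
\begin{equation}\label{eq:formula}
\Theta(M)=\E\int\big[\psi(s+w)-(s+w)^\top M^{-1}\rho\big]P_M(u|s)\,du,\qquad\int P_M(u|s)\,du=1.
\end{equation}
In these formulas, the non-smooth objects $w$, $\rho$ and $T'$ do not depend on $M$.

\subsection{Holomorphic extension}

A matrix $M\in\Tcal$ has a positive definite real part. It is thus invertible, and $\mathrm{Re}(\rho^\top M^{-1}\rho)\geq0$ for real $\rho$. As $\Tcal$ is convex, $\det(M)^{1/2}$ has a holomorphic branch on it that is positive for real $M$. So~(\ref{eq:density}) is holomorphic in $M\in\Tcal$.

By~(\ref{eq:bounds}), for $M$ in a compact subset of $\Tcal$, both integrands in~(\ref{eq:formula}) are bounded by $C(1+\|s\|)e^{-c\|w\|^2}$. Moreover $\|u-s\|\leq\|w\|+\lambda\|\rho\|\leq C(1+\|w\|)^q$, so the integral of $e^{-c\|w\|^2}$ with respect to $u$ is bounded uniformly in $s$. Since $\E\|s\|<\infty$, the first formula in~(\ref{eq:formula}) defines a holomorphic function on $\Tcal$. By the identity theorem, the second formula remains true on $\Tcal$.

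\subsection{Averaging over the imaginary direction}

Let $t\geq1$ and $M=I+\ii tS$. Define the scalar and matrix kernels
\[
K_t(u|s)\defin\int\chi(S)P_M(u|s)\,dS,\qquad\widetilde K_t(u|s)\defin\int\chi(S)\,tM^{-1}P_M(u|s)\,dS.
\]
For $S\in\Vcal$ we have $w^\top Mw=\|w\|^2+\ii t\langle S,\Pi(ww^\top)\rangle$. Each kernel is therefore the product of $\exp(-(\|w\|^2+2\lambda\langle w,\rho\rangle)/2\sigma^2)$ and of a Fourier transform in $S$, evaluated at $t\,\Pi(ww^\top)/2\sigma^2$. We bound the factors of the function being transformed, together with their derivatives in $S$ up to order $m$, on the support of $\chi$.
\begin{itemize}
\item[--] The matrix $M/t=I/t+\ii S$ stays in a compact set of invertible matrices. Hence $t^{m/2}\det(M)^{-1/2}$ and $tM^{-1}$ are bounded, with bounded derivatives.
\item[--] The factor $\exp(-\lambda^2\rho^\top M^{-1}\rho/2\sigma^2)$ has modulus at most one, and its derivatives are bounded by $C(1+\|\rho\|)^{2m}$.
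\item[--] In an orthonormal basis of eigenvectors of $T'$, with eigenvalues $\tau_l\geq0$, the expansion in principal minors reads
\[
\det(I+\ii tST')=\sum_{A\subseteq\{1,\dots,m\}}\det(S_{AA})\prod_{l\in A}\ii t\tau_l.
\]
This factor and its derivatives are thus bounded by $C\prod_l(1+t\tau_l)=C\det(I+tT')$.
\end{itemize}
We integrate by parts $m$ times, and use~(\ref{eq:bounds}) to absorb $e^{-\lambda\langle w,\rho\rangle/\sigma^2}$ and the powers of $\|\rho\|$ into the Gaussian factor. With $C$ independent of $(t,u,s)$, we obtain
\begin{equation}\label{eq:kernel}
|K_t|+\|\widetilde K_t\|\leq C\,t^{-m/2}\det(I+tT')\,e^{-\|w\|^2/4\sigma^2}\big(1+t\|\Pi(ww^\top)\|\big)^{-m}.
\end{equation}

\subsection{Passing to the limit}

The determinant in~(\ref{eq:kernel}) is the Jacobian of the real bijection $Y_{(1+t)I}$. For fixed $s$, we accordingly use the variable
\[
y\defin\sqrt t\,\Big(\frac{Y_{(1+t)I}(u)}{1+t}-s\Big)=\sqrt t\,\Big(w+\frac{\lambda\rho}{1+t}\Big),\qquad dy=\frac{t^{m/2}}{(1+t)^m}\det(I+tT')\,du.
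\]
By~(\ref{eq:bounds}), we have $\|yy^\top-t\,ww^\top\|\leq2\lambda\|w\|\|\rho\|+\lambda^2\|\rho\|^2\leq C(1+\|w\|)^{2q}$. It follows that
\[
1+\|\Pi(yy^\top)\|\leq C(1+\|w\|)^{2q}\big(1+t\|\Pi(ww^\top)\|\big).
\]
Since $1+t\leq2t$, inequality~(\ref{eq:kernel}) becomes
\begin{equation}\label{eq:domination}
\big(|K_t|+\|\widetilde K_t\|\big)\,du\leq C\,e^{-\|w\|^2/8\sigma^2}\,h(y)\,dy,
\end{equation}
where $h$ is the integrable function of Proposition~\ref{prop:gen}. Taking the inner product of the definition of $y$ with $w$, and using the second bound in~(\ref{eq:bounds}), gives $\|w\|\leq\|y\|/\sqrt t+C/t$. So $w\to0$ as $t\to\infty$, for fixed $(s,y)$.

By~(\ref{eq:formula}) and Fubini's theorem, we have $\int K_t\,du=1$ and
\[
\int\chi(S)\Theta(I+\ii tS)\,dS-\E\psi(s)=\E\int\big[\psi(s+w)-\psi(s)\big]K_t\,du-\frac1t\,\E\int(s+w)^\top\widetilde K_t\,\rho\,du.
\]
After multiplication by $e^{-\|w\|^2/8\sigma^2}$, both $|\psi(s+w)-\psi(s)|$ and $\|s+w\|\|\rho\|$ are at most $C(1+\|s\|)$. By~(\ref{eq:domination}), the second term on the right is $O(1/t)$. The first tends to zero by the continuity of $\psi$ and by dominated convergence in $(s,y)$, with dominating function $C(1+\|s\|)h(y)$. The limit is thus $\E\psi(s)\geq\E\gamma(s)$.\qed

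\section{Proof of Theorem~\ref{thm:cons}}

A very large signal is nearly collinear with a single atom. This principle is familiar in source separation and in extreme value theory \citep{K01,JW20}, and rates of order $n^{-1/\beta}$ are known for M-estimators with heavy-tailed regressors \citep{DKL92}. We show that an infinite mean is enough for such signals to dominate the cost.

For a signal $x$, let $j$ be an index at which $|[\alpha_0]_j|$ is largest, ties being broken by a fixed rule. We call $j$ the \emph{type} of $x$, and set
\[
u\defin|[\alpha_0]_j|,\qquad b\defin1+\sum_{l\neq j}|[\alpha_0]_l|+\sigma\|\xi\|,\qquad\Delta_x\defin\frac{f_x(D)-f_x(D_0)}\lambda.
\]
Let $U_j$ be the sum of the $u^i$ over the first $n$ signals that have type $j$, and let $R_n\defin\sum_{i\leq n}b^i$. The constants below are uniform in $\lambda\in(0,\Lambda]$.

\paragraph{First step, a deterministic inequality:}
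Since $D_0$ has rank $m$, every $y$ can be written $D_0e$ with $\|e\|_1\leq C\|y\|$. Hence $f_x(D_0)/\lambda\leq u+Cb$. If $\|D^\top v\|_\infty\leq1$, weak duality gives $f_x(D)/\lambda\geq|\langle v,x\rangle|-\lambda\|v\|^2/2$. For a signal of type $j$, we deduce that
\begin{equation}\label{eq:dual}
\Delta_x\geq u\,\big(\langle v,d_0^j\rangle-1\big)-Cb\qquad\text{whenever }\|D^\top v\|_\infty\leq1\text{ and }\|v\|\leq2.
\end{equation}
Take $v=d_0^j/c_j$, where $c_j\defin\max\{1/2,\|D^\top d_0^j\|_\infty\}\leq1$. Summing over the signals shows that
\begin{equation}\label{eq:global}
F_n(D)\leq F_n(D_0)\quad\Longrightarrow\quad\sum_{j=1}^pU_j\Big(\frac1{c_j}-1\Big)\leq CR_n.
\end{equation}

\paragraph{Second step, $R_n/U_j\to0$ almost surely:}
Let $X_i\defin|[\alpha_0^i]_j|$. Since $U_j\geq\sum_{i\leq n}X_i-R_n$, it suffices to show that $R_n=o(\sum_{i\leq n}X_i)$. Let $Y_i$ be the second largest magnitude in $\alpha_0^i$, so that $b^i\leq1+pY_i+\sigma\|\xi^i\|$. As $\E X_i=\infty$, the law of large numbers disposes of the terms $1+\sigma\|\xi^i\|$.

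Let $G(y)\defin\Pr(|\alpha|>y)$ and $\theta\defin\Pr(j\in J)$. Then $\Pr(X_i>y)=\theta G(y)$ and $\Pr(Y_i>y)\leq p^2G(y)^2$. For large $n$, choose $y_n$ such that $\int_0^{y_n}G=n^{-2/3}y_n$. We have $y_n\to\infty$ and $G(y_n)\leq n^{-2/3}$. Since $G$ tends to zero and is not integrable, $\int_0^{y_n}G^2=o(\int_0^{y_n}G)$. The two sums
\[
\sum_{i\leq n}\min\{X_i/y_n,1\}\qquad\text{and}\qquad\sum_{i\leq2n}\min\{Y_i/y_n,1\}
\]
therefore have means $\theta n^{1/3}$ and $o(n^{1/3})$, and their variances are at most their means. By Chebyshev's inequality, both are within $n^{1/4}$ of their means except with probability $O(n^{-1/6})$. In addition, $\max_{i\leq2n}Y_i\leq y_n$ except with probability $2p^2n^{-1/3}$. These probabilities are summable along the powers of two. Along this sequence we thus have $\sum_{i\leq2n}Y_i=o(\sum_{i\leq n}X_i)$ almost surely, and monotonicity gives the claim for all $n$.

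By~(\ref{eq:global}), all the $c_j$ tend to one, uniformly over the pairs $(\lambda,D)$ that define $\delta_n$. Every atom of $D_0$ is then approached, up to sign, by an atom of $D$. Since $\mu_0<1$, these $p$ atoms of $D$ are eventually distinct. Hence $\delta_n\to0$ almost surely.

\paragraph{Third step, a local inequality:}
Let $F_n(D)\leq F_n(D_0)$ with $n$ large. After a signed permutation, $r\defin\max_l\|d^l-d_0^l\|$ is as small as we wish. Suppose that $r>0$, and let $j$ attain the maximum.

Write $d_0^j=\cos(\varphi)\,d^j+\sin(\varphi)\,e$, where $e\perp d^j$ is a unit vector and $\varphi\geq r$ is small. Let $\kappa\defin(1-\mu_0)/2$. For small $r$ the coherence of $D$ is at most $1-\kappa$, so $v=d^j+\kappa e$ is allowed in~(\ref{eq:dual}). It satisfies $\langle v,d_0^j\rangle=\cos\varphi+\kappa\sin\varphi\geq1+\kappa r/2$. Signals of type $j$ therefore satisfy $\Delta_x\geq\kappa ru/2-Cb$. Signals of any type $l$ satisfy $\Delta_x\geq-Cb$, by taking $v=d_0^l$.

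We need a second bound. An optimal code $a$ for $D$ has $\|a\|_1\leq C\|x\|\leq C(u+b)$, by Lemma~\ref{lem:cont}. We can write $Da=D_0(a+e')$ with $\|e'\|_1\leq Cr\|a\|_1$. Using the code $a+e'$ for $D_0$ gives $\Delta_x\geq-Cr(u+b)$.

We use the first bounds when $b\leq r(u+b)$, and the second otherwise. In all cases,
\[
\Delta_x\geq\frac{\kappa r}2\,u\,\mathbf{1}\{x\text{ has type }j\}-C\min\{b,ru\}-Crb.
\]
Summing, and using $R_n=o(U_j)$, we get $rU_j\leq C\sum_i\min\{b^i,ru^i\}$ for large $n$. The right-hand side divided by $r$ is non-increasing in $r$. Hence, for any $r_0>0$,
\begin{equation}\label{eq:rate}
r\geq r_0\quad\Longrightarrow\quad r_0\min_lU_l\leq C\sum_{i\leq n}\min\{b^i,r_0u^i\}.
\end{equation}

\paragraph{Last step, the rate:}
Assume that $G(y)\asymp y^{-\beta}$, and take $r_0=Kn^{-1/\beta}$. A union bound over the type, and the independence of the coefficients given $J$, yield for all $y>0$
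\[
\Pr\big(\min\{b,r_0u\}>y\big)\leq C\,(r_0/y)^\beta\min\{1,y^{-\beta}\}.
\]
Fix $\nu$ with $\beta<\nu<\min\{1,2\beta\}$. Integrating this tail bound gives $\E\min\{b,r_0u\}^\nu\leq Cr_0^\beta$. Since $y\mapsto y^\nu$ is subadditive, the $\nu$-th moment of the sum in~(\ref{eq:rate}) is at most $CK^\beta$. On the other hand, $U_l\geq\frac12\max_{i\leq n}|[\alpha_0^i]_l|$ for large $n$, by the second step. For every $\eta>0$, this gives $\Pr(U_l\leq\eta n^{1/\beta})\leq e^{-c\eta^{-\beta}}+o(1)$. By~(\ref{eq:rate}) and Markov's inequality,
\[
\limsup_{n\to\infty}\Pr\big(n^{1/\beta}\delta_n>K\sqrt p\big)\leq p\,e^{-c\eta^{-\beta}}+C\eta^{-\nu}K^{\beta-\nu}.
\]
We conclude by taking $\eta$ small and then $K$ large.\qed

\section{Proof of Theorem~\ref{thm:allp}}

Say that $D$ is in \emph{general position} if any $m$ atoms are independent and no affine hyperplane missing the origin contains $m+1$ of the points $\pm d^j$. Such dictionaries form an open set of full measure. For them the code in~(\ref{eq:kkt}) is unique. Indeed, all solutions share their fit and admit a common $\rho$, and their active signed atoms lie in the hyperplane $\langle\rho,\cdot\rangle=1$. Define
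\[
W(D)\defin\E\min\{\|a\|_1;\ Da=\xi\}.
\]
Let $\mathcal{N}$ consist of the dictionaries that are not in general position or are critical points of $W$ on $\Dcal$.

\paragraph{First step, $\mathcal{N}$ is null:}
Fix $D^\star$ in general position. The convex hull of its signed atoms is a simplicial polytope, which has the same facets for all $D$ near $D^\star$. For a facet $F$, let $D_F$ be the $m\times m$ matrix of the corresponding signed atoms of $D$, and let $\epsilon_F\defin\sign\det D_F^\star$. On the cone over $F$, the optimal code has magnitudes $D_F^{-1}\xi$. Let $\Sigma$ be the standard simplex in $\R^m$. Integrating along rays gives, for $D$ near $D^\star$ and a constant $c_m>0$,
\begin{equation}\label{eq:W}
W(D)=c_m\sum_F\epsilon_F\det(D_F)\int_\Sigma\|D_Fv\|^{-m-1}\,dv.
\end{equation}
The right-hand side is real-analytic on the open set $O\subset\Dcal$ where none of the simplices $D_F\Sigma$ contains the origin. We show that it is unbounded on the connected component of $D^\star$ in $O$. It is then non-constant on this component, so its critical points there form a null set. Countably many neighborhoods of this kind cover the dictionaries in general position, which proves that $\mathcal{N}$ is null.

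Consider the dictionaries in which some $m-1$ atoms are dependent, or two distinct sets of $m$ atoms are dependent. They form an algebraic subset of codimension at least two, since distinct maximal minors are distinct irreducible polynomials. Its complement in $\Dcal$ is path-connected. In this complement, join $D^\star$ to its image under a reflection of $\R^m$. The path must leave $O$. Otherwise the simplices $D_F\Sigma$ would provide a homotopy, in $\R^m\setminus\{0\}$, between the boundary of the polytope and its reflection, and these have degrees $1$ and $-1$.

At the first exit point, a single set of $m$ atoms is dependent. Its linear relation is unique up to scale and has no zero coefficient. So exactly two simplices contain the origin, those of two opposite facets $F$ and $-F$, and the kernel of $D_F$ meets the interior of $\Sigma$. These two facets contribute equally to~(\ref{eq:W}), and the other terms stay bounded as the exit point is approached.

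Just before the exit point, $\zeta\defin|\det D_F|$ tends to zero. A normalized column of the adjugate of $D_F$ gives a point $v_0\in\Sigma$, staying away from the boundary of $\Sigma$, with $\|D_Fv_0\|\leq C\zeta$. In particular $\zeta>0$, because the path is still in $O$. Integrating over the ball of radius $\zeta$ around $v_0$ in $\Sigma$ shows that the term of $F$ has modulus at least $c\,\zeta\cdot\zeta^{m-1}\cdot\zeta^{-m-1}=c/\zeta$. Hence~(\ref{eq:W}) is unbounded.

\paragraph{Second step, varying the noise level:}
Let $D_0\notin\mathcal{N}$, and let $B(\sigma)\defin\E[\rho a^\top]$, computed at $(D_0,\lambda)$. By Lemma~\ref{lem:cont}, we have $\|\rho a^\top\|\leq C\|x\|$. Averaging first over $\alpha_0$ exhibits $B(\sigma)$ as the integral of a fixed function of linear growth against the Gaussian density of variance $\sigma^2$. So $B$ is real-analytic on $(0,\infty)$.

System~(\ref{eq:kkt}) is preserved when $x$, $a$ and $\lambda$ are divided by $\sigma$. By Lemma~\ref{lem:cont} and dominated convergence, $B(\sigma)/\sigma$ tends, as $\sigma\to\infty$, to the value of $\E[\rho a^\top]$ for the signal $\xi$ and $\lambda=0$. This value is $-\nabla W(D_0)$, as one sees by differentiating the sum of the entries of $D_F^{-1}\xi$ inside each cone. Some column of $\nabla W(D_0)$ is not collinear with the corresponding atom. The same is therefore true of $B(\sigma)$ for all but countably many $\sigma$. For such $\sigma$, Lemmas~\ref{lem:lln} and~\ref{lem:cont}, applied to $\rho a^\top$, exclude stationary points near $(D_0,\lambda)$. Since the $\ell_1$ cost is invariant under signed permutations, the theorem follows.\qed

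\section{Proof of Proposition~\ref{prop:size}}

The function $V$ is real-analytic on the open set of dictionaries in which any $k$ atoms are independent. Since $k\geq2$ and $\Dcal$ is connected, each component of this set has a boundary point. Near such a point $V\to-\infty$, because every determinant is at most one and one of them tends to zero. So $V$ is non-constant on each component, and its critical points form a null set.

Write $D=D_0+\lambda E$ and $\sigma=\lambda\varsigma$, and let $\tau=(\lambda,E,\varsigma)$ tend to zero with $(\alpha_0,\xi)$ fixed. Let $e\defin\sign([\alpha_0]_J)$, and let $P_J$ be the orthogonal projector onto the range of $D_J$. As in \citet{F05} and \citet{JGB12}, consider the code supported on $J$ and the scaled residual given by
\[
a_J=(D_J^\top D_J)^{-1}(D_J^\top x-\lambda e),\qquad\rho=D_J(D_J^\top D_J)^{-1}e+(I-P_J)(\varsigma\xi-E\alpha_0).
\]
They satisfy $x=Da+\lambda\rho$ and $D_J^\top\rho=e$. As $\tau\to0$, we have $a\to\alpha_0$ and $\rho\to\rho_0\defin[D_0]_J([D_0]_J^\top[D_0]_J)^{-1}e$. For $l\notin J$, a Neumann series gives $|\langle d_0^l,\rho_0\rangle|\leq k\mu_0/(1-k\mu_0)<1$. For small $\tau$, the pair $(a,\rho)$ thus solves~(\ref{eq:kkt}) with strict inequalities outside $J$, and it is the only solution.

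By Lemma~\ref{lem:cont}, the matrix $\rho a^\top$ is dominated by $C(\|\alpha_0\|+\|\xi\|)$. Lemma~\ref{lem:lln} therefore applies, with limit $\E[\rho_0\alpha_0^\top]$. By symmetry, $\E[e\,[\alpha_0]_J^\top\,|\,J]=\E|\alpha|\cdot I$. The gradient of $\log\det(D_J^\top D_J)$ with respect to $D_J$ is $2D_J(D_J^\top D_J)^{-1}$. Hence
\[
\E[\rho_0\alpha_0^\top]=\tfrac12\,\E|\alpha|\cdot\nabla V(D_0).
\]
Some column of this matrix is not collinear with the corresponding atom. So there is $c>0$ such that, almost surely for large $n$, no dictionary $D_0+\lambda E$ is stationary when $\lambda$, $\|E\|$ and $\varsigma$ are at most $c$. Invariance under signed permutations completes the proof.\qed

\end{document}
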